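# Lipschitz Bounds for Non-Negative and ABBA Convolutional Networks: A Proof by the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neacşu, Pesquet, Vasilescu, and Burileanu attached a finite matrix of kernel sums to every strided convolutional network. They showed that its norm is a Lipschitz constant of the network when the kernels are non-negative, and a lower bound on the Combettes–Pesquet estimate for arbitrary kernels. We give a short, self-contained proof of both statements. The Lipschitz bound follows from two applications of the triangle inequality, and the lower bound from an average over a large cube. A third triangle inequality gives the bound for ABBA networks. The argument needs no Fourier analysis and no earlier theorem on Lipschitz constants. It also extends the first two statements to every $\ell^r$ norm.

**Key words.** Neural Networks, Lipschitz Constant, Convolution, Non-Negative Kernels

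**MSC codes.** 68T07, 15A60, 47B65

## 1. Introduction.

A Lipschitz constant limits the effect of an input perturbation on a neural network, and is therefore a common measure of robustness [11]. Good constants are hard to obtain in general. When the weights are non-negative, however, the norm of the product of the linear layers is one [2]. For a convolutional network, this product still acts on a very large space.

Neacşu, Pesquet, Vasilescu, and Burileanu [8, Theorem 4.1] reduced its norm to that of a matrix whose size depends only on the channels, the strides, and the spatial dimension. From this main theorem they deduced a bound for their ABBA architecture [8, Theorem 4.2]. The purpose of this article is to prove both theorems more simply.

**Approach.** Let $\sigma$ be the product of the strides. We split each input channel into residue classes modulo $\sigma$ and keep only the norm of each piece. Translating a piece does not change its norm. After the triangle inequality, all kernel coefficients in one residue class therefore multiply the same number, and they can be added up. This produces the matrix of [8] directly. Periodic inputs, cut off outside a large cube, show that nothing has been lost.

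**Contributions.**

- We prove both assertions of [8, Theorem 4.1] for any depth, dimension, strides, channel numbers, and summable kernels. No external result is used beyond the triangle and Cauchy–Schwarz inequalities and dominated convergence for series.
- We deduce [8, Theorem 4.2] without the algebraic or spectral theory of ABBA matrices.
- We observe that the first proof applies to all $\ell^r$ norms, $1\le r\le+\infty$.

**Outline.** Section 2 credits the ideas we use. Section 3 states the results, Section 4 compares the old and new arguments, and Section 5 concludes. The complete proofs are in Appendices A and B.

## 2. Related work.

**Non-negative networks.** Combettes and Pesquet bound the Lipschitz constant of a network with separable activations by a supremum over diagonal operators [2, Theorem 5.2]. They evaluate this supremum for non-negative weights in [2, Proposition 5.10]. The proof in [8], which is the only earlier proof of the main theorem known to us, invokes both results. The idea of entrywise majorization is already present in [2, Section 5.3]. We apply it directly to the difference of two signals.

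**Norms of convolutional layers.** These are usually studied through the frequency response, as in [10] and, with strides, in [5, 8]. Merging a cascade of strided filters and splitting a signal into residue classes are standard operations, known as the Noble identities and the polyphase decomposition [12]. We share this bookkeeping with [8] and derive it in (A.1). Kernel sums over residue classes also occur in Liang and Huang's formula for the $\ell^1$ norm of one layer [7].

**Link with positive operators.** The two devices that replace Fourier analysis here are classical. Replacing the pieces of a vector by their norms underlies Ostrowski's estimates for block matrices [9] and, for cosets, Herz's majorization principle [6]. With one channel and unit stride, it is the usual proof of Young's inequality $\|w*x\|_2\le\|w\|_1\|x\|_2$. Testing a convolution on almost invariant sets comes from the theory of amenable groups [1, 3, 4]. Our contribution is to show that these devices suffice for the theorems of [8].

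## 3. Convolutional networks.

### 3.1. Problem formulation.

A *signal* with $\zeta$ channels is a bounded map $x=(x_p)_{1\le p\le\zeta}\colon\mathbb Z^d\to\mathbb R^\zeta$. We write $\|\cdot\|$ for the $\ell^2$ norm of vectors and signals, and for the induced norm of matrices and operators. Absolute values and inequalities are taken entrywise.

**Model 3.1.** For $i\in\{1,\dots,m\}$, let $s_i\ge1$ be an integer, let $W_i\colon\mathbb Z^d\to\mathbb R^{\zeta_i\times\zeta_{i-1}}$ be an absolutely summable kernel, and let $b_i$ be a signal with $\zeta_i$ channels. The network is $T=T_m\circ\cdots\circ T_1$, where

$$
T_ix=R_i(\mathcal W_ix+b_i),\qquad(\mathcal W_ix)(n)=\sum_{k\in\mathbb Z^d}W_i(k)\,x(s_in-k).\tag{3.1}
$$

The activations $R_i$ map signals to signals and satisfy

$$
|R_iu-R_iu'|\le|u-u'|\quad(i<m),\qquad\|R_mu-R_mu'\|\le\|u-u'\|.\tag{3.2}
$$

Condition (3.2) covers the setting of [8], where each hidden activation applies a 1-Lipschitz scalar function to every entry and the last activation is nonexpansive.

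We call $\theta$ a *Lipschitz constant* of $T$ if $\|Tx-Tx'\|\le\theta\|x-x'\|$ whenever $x-x'$ is square summable. This includes the usual notion on $\ell^2$ and its subspaces, and it allows constant biases.

Set $\mathcal W=\mathcal W_m\cdots\mathcal W_1$. The *Lipschitz constant estimate* to which [8] refers (see Section SM4 there) is the quantity introduced in [2, (5.3)]:

$$
\vartheta_m=\sup_{\Lambda_1,\dots,\Lambda_{m-1}}\|\mathcal W_m\Lambda_{m-1}\mathcal W_{m-1}\cdots\Lambda_1\mathcal W_1\|.\tag{3.3}
$$

Here $\Lambda_i$ ranges over the diagonal operators with entries in $\{1-2\alpha_i,1\}$, and $\alpha_i\in[0,1]$ is an averagedness constant of $R_i$. The values of the $\alpha_i$ play no role below. Since $\Lambda_i=\mathrm{Id}$ is always allowed, $\|\mathcal W\|\le\vartheta_m$.

### 3.2. Lipschitz bounds for convolutional networks.

Let $\sigma_i=s_1\cdots s_i$ and $\mathbb S(s)=\{0,\dots,s-1\}^d$. The global kernel of [8] is $W=(W_m)_{\uparrow\sigma_{m-1}}*\cdots*(W_2)_{\uparrow\sigma_1}*W_1$, where $\uparrow$ denotes upsampling by insertion of zeros. Written out, it is

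$$
W(k)=\sum_{k_1+\sigma_1k_2+\cdots+\sigma_{m-1}k_m=k}W_m(k_m)\cdots W_1(k_1).\tag{3.4}
$$

It is absolutely summable, and it is non-negative if all the $W_i$ are.

**Theorem 3.2** ([8, Theorem 4.1]). *Let $T$ follow Model 3.1, and set*

$$
\overline W^{(j)}=\sum_{l\in\mathbb Z^d}W(\sigma_ml+j),\qquad\theta_m=\Big\|\sum_{j\in\mathbb S(\sigma_m)}\overline W^{(j)}\big(\overline W^{(j)}\big)^\top\Big\|^{1/2}.\tag{3.5}
$$

(i) *For kernels of arbitrary signs, $\theta_m\le\|\mathcal W\|\le\vartheta_m$.*

(ii) *If all kernels are non-negative, then $\theta_m$ is a Lipschitz constant of $T$, and $\theta_m=\|\mathcal W\|=\vartheta_m$.*

See Appendix A for the proof. In case (ii), $\theta_m$ is the smallest Lipschitz constant when all activations are the identity. No smaller bound is therefore valid for all networks with the given kernels.

### 3.3. Bounds for ABBA networks.

A non-negative convolutional ABBA network has the form

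$$
\widetilde Tx=\widetilde{\mathcal W}_{m+1}\,(\widetilde T_m\circ\cdots\circ\widetilde T_1)(\widetilde{\mathcal W}_0x)+\widetilde b_{m+1}.\tag{3.6}
$$

The outer operators $\widetilde{\mathcal W}_0$ and $\widetilde{\mathcal W}_{m+1}$ are linear, of finite norm, and of arbitrary signs. The inner network follows Model 3.1, with $2\zeta_i$ channels, strides $s_i$, and kernels

$$
\widetilde W_i(k)=\begin{bmatrix}A_i(k)&B_i(k)\\B_i(k)&A_i(k)\end{bmatrix},\qquad A_i(k),B_i(k)\in[0,+\infty[^{\zeta_i\times\zeta_{i-1}}.\tag{3.7}
$$

Let $\mathcal S_i$ be the linear layer with kernel $A_i+B_i$ and stride $s_i$.

**Theorem 3.3** ([8, Theorem 4.2 and (D.7)]). *Set $\Omega_i^{(j)}=\sum_{l\in\mathbb Z^d}(A_i+B_i)(s_il+j)$. Then*

$$
\|\widetilde{\mathcal W}_{m+1}\|\,\|\mathcal S_m\cdots\mathcal S_1\|\,\|\widetilde{\mathcal W}_0\|\;\le\;\|\widetilde{\mathcal W}_{m+1}\|\Big(\prod_{i=1}^m\Big\|\sum_{j\in\mathbb S(s_i)}\Omega_i^{(j)}\big(\Omega_i^{(j)}\big)^\top\Big\|\Big)^{1/2}\|\widetilde{\mathcal W}_0\|,\tag{3.8}
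$$

*and both sides are Lipschitz constants of $\widetilde T$. The norm $\|\mathcal S_m\cdots\mathcal S_1\|$ is given by (3.4)–(3.5) with $A_i+B_i$ in place of $W_i$.*

See Appendix B for the proof. Unit strides and kernels supported at the origin give the fully connected bound [8, Proposition 3.8].

## 4. Discussion.

**Comparison with the original proof.** Table 1 lists what each argument needs. The main saving is that the frequency response is never introduced. There is then no need to identify the operator norm with a supremum over frequencies, or to locate that supremum. The two results imported from [2] are replaced by the elementary estimate (A.3).

| Task | Proof in [8] | Present proof |
|---|---|---|
| Merge the linear layers | Noble identities and polyphase form | The same, by substitution (A.1) |
| Evaluate $\lVert\mathcal W\rVert$ | Fourier norm formula (C.15), which rests on Parseval's identity and frequency-localized test signals, then Lemma C.1 | Triangle inequality in $\ell^2$ (A.2) and an average over a cube (A.4) |
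| Remove the activations | Theorem 5.2 and Proposition 5.10 of [2] | Triangle inequality in $\mathbb R$ (A.3) |
| Treat ABBA layers | Proposition 3.3(i)–(iii) and (vii), the last via block determinants and eigenvalues | Triangle inequality in $\mathbb R^2$ (B.1) |

*Table 1: Ingredients of the two proofs.*

**Other norms.** Let $1\le r\le+\infty$, and replace $\ell^2$ by $\ell^r$ for all vectors and signals, including in (3.2) and (3.3). Theorem 3.2 then holds with $\theta_m=\|M\|_{r\to r}$, where $M$ is the block row formed by the matrices $\overline W^{(j)}$. Indeed, Steps 1 and 2 of Appendix A are unchanged. In Step 3, $N^{\pm d/2}$ becomes $N^{\pm d/r}$, and Hölder's inequality replaces Cauchy–Schwarz.

**Finite images.** Setting a signal to zero outside a fixed window preserves (3.2), so cropping can be absorbed into the activations. The Lipschitz bounds thus apply to zero-padded networks on images of any size.

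**Limitations.** As in [8], assertion (i) concerns the estimate $\vartheta_m$. The smallest Lipschitz constant of $T$ can be less than $\theta_m$, since it vanishes if one activation is constant.

Operator norms are taken on the whole lattice, as in [8, (C.15)], and the lower bound can fail on a subspace. For example, the one-dimensional filter $(1,1)$ with unit stride has $\theta_1=2$, but has norm $\sqrt2$ on inputs supported at one point.

## 5. Conclusions.

The Lipschitz bounds of [8] for non-negative and ABBA networks follow from the triangle inequality and the translation invariance of the norm. The matrix of kernel sums describes the action of the linear network on periodic inputs. For non-negative kernels, truncations of these inputs are asymptotically the worst perturbations.

## Appendix A. Proof of Theorem 3.2.

Write $\sigma=\sigma_m$. Throughout, $j$ ranges over $\mathbb S(\sigma)$ and $l$ over $\mathbb Z^d$. Let $M$ be the block row formed by the matrices $\overline W^{(j)}$, so that $\theta_m=\|MM^\top\|^{1/2}=\|M\|$.

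Split a signal $x$ into the pieces $x^j(n)=x(\sigma n-j)$. Every sample of $x$ occurs exactly once among them. Substituting the linear layers (3.1) into one another and grouping terms by (3.4) gives

$$
\begin{aligned}
(\mathcal Wx)(n)&=\sum_{k_1,\dots,k_m}W_m(k_m)\cdots W_1(k_1)\,x(\sigma n-k_1-\sigma_1k_2-\cdots-\sigma_{m-1}k_m)\\
&=\sum_{j,l}W(\sigma l+j)\,x^j(n-l).
\end{aligned}\tag{A.1}
$$

These series converge absolutely, because the kernels are summable and $x$ is bounded.

**Step 1: the linear network.** Assume that the kernels are non-negative, and let $x$ be square summable. The finite vector $a=(\|x^j_p\|)_{j,p}$ satisfies $\|a\|=\|x\|$. By (A.1) and the triangle inequality, each output channel $q$ obeys

$$
\|(\mathcal Wx)_q\|\le\sum_{j,p}\sum_lW_{q,p}(\sigma l+j)\,\|x^j_p\|=(Ma)_q.\tag{A.2}
$$

Hence $\|\mathcal Wx\|\le\|Ma\|\le\theta_m\|x\|$.

**Step 2: the activations.** Still assume that the kernels are non-negative. Each $\mathcal W_i$ then preserves inequalities and satisfies $|\mathcal W_iz|\le\mathcal W_i|z|$. By (3.2), it follows that $|T_iu-T_iu'|\le\mathcal W_i|u-u'|$ for $i<m$, and that $\|T_mu-T_mu'\|\le\big\|\mathcal W_m|u-u'|\big\|$. Chaining these inequalities and using Step 1, we obtain

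$$
\|Tx-Tx'\|\le\big\|\mathcal W\,|x-x'|\big\|\le\theta_m\|x-x'\|.\tag{A.3}
$$

So $\theta_m$ is a Lipschitz constant of $T$. Each operator in (3.3) is itself an instance of Model 3.1 with the same kernels, so also $\vartheta_m\le\theta_m$.

**Step 3: the lower bound.** Now allow arbitrary signs. Fix $v=(v_j)_j$ with $v_j\in\mathbb R^{\zeta_0}$, and let $Q=\{1,\dots,N\}^d$. Define $x$ by $x^j=v_j$ on $Q$ and $x^j=0$ elsewhere, so that $\|x\|=N^{d/2}\|v\|$. Averaging (A.1) over $Q$ gives

$$
\frac1{N^d}\sum_{n\in Q}(\mathcal Wx)(n)=\sum_{j,l}\frac{\#\big(Q\cap(Q+l)\big)}{N^d}\,W(\sigma l+j)\,v_j.\tag{A.4}
$$

By Cauchy–Schwarz, the left side has norm at most $N^{-d/2}\|\mathcal Wx\|\le\|\mathcal W\|\,\|v\|$. Each fraction on the right lies in $[0,1]$ and tends to $1$ as $N\to\infty$. Since $W$ is summable, the right side tends to $Mv$ by dominated convergence. Thus $\|Mv\|\le\|\mathcal W\|\,\|v\|$ for every $v$, and so

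$$
\theta_m\le\|\mathcal W\|\le\vartheta_m.
$$

This proves (i). Together with Step 2, it also gives the equalities in (ii). ∎

## Appendix B. Proof of Theorem 3.3.

Group the channels of a signal $z=(z^+,z^-)$ in pairs, $z_p(n)=(z^+_p(n),z^-_p(n))\in\mathbb R^2$. Let $[z]$ be the signal of Euclidean lengths, $[z]_p(n)=\|z_p(n)\|$. It has the same norm as $z$.

Let $J$ exchange the two coordinates of $\mathbb R^2$. The linear layer with kernel (3.7) acts on pairs by

$$
(\widetilde{\mathcal W}_iz)_q(n)=\sum_{p,k}\big(A_i(k)_{q,p}\,\mathrm{Id}+B_i(k)_{q,p}\,J\big)\,z_p(s_in-k).
$$

Since $J$ is an isometry and the coefficients are non-negative, the triangle inequality gives

$$
[\widetilde{\mathcal W}_iz]\le\mathcal S_i[z].\tag{B.1}
$$

Each $\mathcal S_i$ preserves inequalities, so we may iterate (B.1) and take norms:

$$
\|\widetilde{\mathcal W}_m\cdots\widetilde{\mathcal W}_1\|\le\|\mathcal S_m\cdots\mathcal S_1\|\le\prod_{i=1}^m\|\mathcal S_i\|.\tag{B.2}
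$$

By Theorem 3.2(ii), the leftmost term is a Lipschitz constant of $\widetilde T_m\circ\cdots\circ\widetilde T_1$. The same theorem gives the stated formula for the middle term. Applied to a single layer, it also gives

$$
\|\mathcal S_i\|=\Big\|\sum_{j\in\mathbb S(s_i)}\Omega_i^{(j)}\big(\Omega_i^{(j)}\big)^\top\Big\|^{1/2}.
$$

Multiplying (B.2) by $\|\widetilde{\mathcal W}_{m+1}\|\,\|\widetilde{\mathcal W}_0\|$ accounts for the outer layers in (3.6) and completes the proof. ∎

## REFERENCES

[1] C. Berg and J. P. R. Christensen, *On the relation between amenability of locally compact groups and the norms of convolution operators*, Math. Ann., vol. 208, 1974, pp. 149–153.

[2] P. L. Combettes and J.-C. Pesquet, *Lipschitz certificates for layered network structures driven by averaged activation operators*, SIAM J. Math. Data Sci., vol. 2, 2020, pp. 529–557.

[3] M. M. Day, *Convolutions, means, and spectra*, Illinois J. Math., vol. 8, 1964, pp. 100–111.

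[4] E. Følner, *On groups with full Banach mean value*, Math. Scand., vol. 3, 1955, pp. 243–254.

[5] E. Grishina, M. Gorbunov, and M. Rakhuba, *Tight and efficient upper bound on spectral norm of convolutional layers*, arXiv:2409.11859, 2024.

[6] C. Herz, *Sur le phénomène de Kunze–Stein*, C. R. Acad. Sci. Paris Sér. A, vol. 271, 1970, pp. 491–493.

[7] Y. Liang and D. Huang, *Large norms of CNN layers do not hurt adversarial robustness*, arXiv:2009.08435, 2020.

[8] A. Neacşu, J.-C. Pesquet, V. Vasilescu, and C. Burileanu, *ABBA neural networks: Coping with positivity, expressivity, and robustness*, SIAM J. Math. Data Sci., vol. 6, no. 3, 2024, doi:10.1137/23M1589591. Numbering follows hal-04386260v2.

[9] A. M. Ostrowski, *On some metrical properties of operator matrices and matrices partitioned into blocks*, J. Math. Anal. Appl., vol. 2, 1961, pp. 161–209.

[10] H. Sedghi, V. Gupta, and P. M. Long, *The singular values of convolutional layers*, arXiv:1805.10408, 2018.

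[11] C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow, and R. Fergus, *Intriguing properties of neural networks*, Proc. Int. Conf. Learn. Represent., 2014.

[12] P. P. Vaidyanathan, *Multirate Systems and Filter Banks*, Prentice Hall, 1993.
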